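\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Polynomial complexity of constrained CBO with sign noise]{Constrained Consensus Based Optimization with sign noise: polynomial complexity for smooth quasar-convex problems on the simplex and an application to finance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

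\begin{abstract}
We study the predictor-corrector Consensus Based Optimization (CBO) algorithm of Bae, Ha, Kang, Lim, Min and Yoo on the simplex in $\bbr^d$, with any fixed number $N\ge2$ of particles and $d$ large. We use random signs as noise, a small inverse temperature, and a noise intensity just above the value at which the swarm stops contracting. The initial swarm is small and lies in the interior. We prove that the projection then acts as a barrier, and that the swarm neither collapses nor spreads out during $d^{13}$ steps. If the objective has three suitably bounded derivatives and is convex, or more generally quasar-convex, then with probability at least $1-2/d$ the best swarm center has value within $O(d^{-1/4}\log^5d)$ of the global minimum. Splitting the variables gives any accuracy in any dimension at polynomial cost. As an application, two particles approximate the maximal long-only Sharpe ratio in polynomially many steps, for markets with bounded nonnegative mean excess returns, bounded variances and portfolio volatility bounded below.
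\end{abstract}

\maketitle

\section{Introduction}

Consensus Based Optimization (CBO) is a population-based method in which particles move toward a weighted average of their positions, with a noise proportional to their distance from that average \cite{PTTM,CCTT,CJLZ}. It uses only values of the objective function, and it is intended for high-dimensional problems. Bae, Ha, Kang, Lim, Min and Yoo \cite{BHK} adapted the common-noise scheme of \cite{HJK} to convex constraints by following each prediction step with a projection. Their motivating example was the maximization of the Sharpe ratio over the simplex of long-only portfolios.

In this work, we ask whether that algorithm can solve that problem at a cost polynomial in the number of assets. In \cite{BHK}, the particles are shown to converge to a common state $w_\infty$ when the drift rate $\lambda$, noise intensity $\sigma$ and step size $h$ satisfy
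\begin{equation}\label{old}
(1-\lambda h)^2+\sigma^2h<1.
\end{equation}
For well-prepared data, the essential infimum of the objective at $w_\infty$ is then estimated. Such an estimate gives neither a probability of success nor a running time. The recent error estimates in \cite{BHM,HHK} are of the same kind.

Guarantees in probability have been obtained through the mean-field limit \cite{FKR}, also for constrained and composite problems \cite{BCF,ZMK}. The resulting bounds on the number of particles are in general at least exponential in the dimension. The finite-particle result of \cite{BHW} relies on an initial particle falling near the minimizer. A mild dependence on the dimension is known for objectives with a separable structure \cite{BRV,FR}. Other works prevent premature consensus by adding a noise that does not vanish with the swarm \cite{BDP,FHKM}. We know of no polynomial bound for the algorithm of \cite{BHK} on the simplex, even for linear objectives.

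We prove such a bound without changing the update rule. The noise consists of random signs, which the model of \cite{BHK} allows, and the parameters lie slightly \emph{outside} \eqref{old}:
\[
\lambda h=1,\qquad \sigma^2h=\frac{d}{d-1}\Big(1+\frac{\log^5d}{d^2}\Big).
\]
The inverse temperature is of order $d^{-3/4}$, so Laplace's principle plays no role. Fix $N\ge2$, let $d$ be large, and start from a small interior swarm, which need not be near a minimizer. Our main result, Theorem \ref{main}, concerns smooth quasar-convex objectives. With probability at least $1-2/d$, one of the first $d^{13}$ swarm centers has optimality gap $O(d^{-1/4}\log^5d)$. The constant depends only on the smoothness and quasar-convexity constants. Thus the number of particles does not grow with the dimension, and the error bound decreases with it. If the plus sign in the display is replaced by a minus sign, a sufficiently small swarm hardly moves (Proposition \ref{freeze}).

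The mechanism is as follows. The prediction step inflates the swarm very slowly. Projection onto the budget hyperplane redistributes its variance among the coordinates, so that on average the center follows the negative gradient. Projection onto the inequality constraints pushes the center inward and removes variance. The variance removed is at least twice the complementarity gap, that is, the inner product of the center with the Lagrange multiplier of the projection. Hence the inflation rate bounds the average complementarity gap, as the barrier parameter does in an interior-point method. The main difficulty is to show that repeated corrections do not destroy the swarm, because a push away from one facet moves the center toward all the others.

Some ingredients are classical. Estimating a gradient from two points that differ by random signs is Spall's method \cite{Sp}, and CBO was related to gradient descent in \cite{RKGF}. Our last step combines the usual distance estimate for projected stochastic gradient methods with a perturbed test function, as in \cite{KY}. Here, however, the step size and the sampling covariance are not prescribed. They are produced by the projection, and Theorems \ref{layer} and \ref{nocollapse} control them.

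Section \ref{sec:2} describes the algorithm and our assumptions. Section \ref{sec:3} contains the estimates on the swarm and the error estimate. Section \ref{sec:4} treats the Sharpe ratio and expected utility.

\medskip
\noindent Notation: We write $[N]=\{1,\dots,N\}$ and $\av_i=\frac1N\sum_{i=1}^N$. The Euclidean, $\ell^1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The standard basis of $\bbr^d$ is $(e_l)$, $\one=\sum_le_l$, and $\Pi$ is the orthogonal projection onto $\one^\perp$. Constants $C$ depend only on $N$. The symbol $o(1)$ refers to $d\to\infty$ with $N$ fixed, uniformly in all other data. \emph{Throughout, $d\ge d_0(N)$, where $d_0(N)$ is sufficiently large.}

\section{CBO algorithm on the simplex}\label{sec:2}

Let $\cS=\{w\in\bbr^d: w_l\ge0,\ \sum_lw_l=1\}$, and let $\mathbb P_\cS$ be the Euclidean projection onto $\cS$. We seek $L^*=\min_\cS L$. The algorithm of \cite{BHK} is
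\begin{equation}\label{cbo}
\begin{cases}
\hat w^i_{n+1}=w^i_n-\lambda h(w^i_n-\bar w_n)+\sigma\sqrt h\,(w^i_n-\bar w_n)\odot\eta_n,\qquad i\in[N],\\[1mm]
w^i_{n+1}=\mathbb P_\cS[\hat w^i_{n+1}],\\[1mm]
\bar w_n=\sum_i\pi_n^iw_n^i,\qquad \pi^i_n=e^{-\beta L(w^i_n)}\big/\sum_je^{-\beta L(w^j_n)}.
\end{cases}
\end{equation}
Here $\odot$ is the coordinatewise product, and all particles share the noise $\eta_n$. We describe the swarm by its center, its deviations and its width in each coordinate:
\[
c_n=\av_iw_n^i,\qquad z_n^i=w_n^i-c_n,\qquad a_{n,l}=\big(\av_i(z^i_{n,l})^2\big)^{1/2}.
\]
We also set
\[
s_n^i=\frac{|z^i_n|}{\sqrt d},\qquad s_n^2=\av_i(s_n^i)^2=\frac1d\sum_la_{n,l}^2,\qquad b_n=\max_la_{n,l},\qquad m_n=\min_lc_{n,l}.
\]
Thus $s_n$ is the typical width, $b_n$ is the largest width, and $m_n$ measures the distance of the center from the boundary. Since $0\le w^i_{n,l}\le Nc_{n,l}$,
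\begin{equation}\label{triv}
|z^i_{n,l}|\le Nc_{n,l},\qquad a_{n,l}\le Nc_{n,l},\qquad m_n\le1/d.
\end{equation}

Put $\Lambda=\log d$ and $T=d^{13}$. Our assumptions are the following.

\medskip
\noindent\textbf{(A1) Objective function.} There is a random vector $\xi$ in $\bbr^d$ with $\bbe\xi_l^4\le1$ for all $l$, and a number $M>0$, with the following property. For the seminorm $\|v\|=(\bbe\ip\xi v^4)^{1/4}$, the function $L\in\mathcal C^3(\cS)$ satisfies
\[
|D^jL(w)[v_1,\dots,v_j]|\le M\|v_1\|\cdots\|v_j\|,\qquad j=1,2,3,\quad w\in\cS,\quad v_1,\dots,v_j\perp\one.
\]

\noindent\textbf{(A2) Noise and parameters.} The $\eta_{n,l}$ are independent and uniform on $\{-1,1\}$, and
\[
\lambda h=1,\qquad \rho^2:=\sigma^2h=(1+\varepsilon)\frac d{d-1},\qquad \varepsilon=\frac{\Lambda^5}{d^2},\qquad \beta=\frac{d^{-3/4}}M.
\]

\noindent\textbf{(A3) Initial data.} The points $w_0^i\in\cS$ are deterministic, $s_0\ge d^{-5}$, and $b_0\le m_0/\Lambda$.

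\medskip
The vector $\xi$ is not used by the algorithm. In finance it is a vector of returns, and $\|v\|$ measures the risk of the position $v$. We always have $\|v\|\le|v|_1$. If $\xi$ consists of independent signs, then $\|v\|\ge|v|$, so any Euclidean bound on the first three derivatives can serve as $M$. An example of (A3) is
\begin{equation}\label{init}
w_0^{1}=\one/d+d^{-4}(e_1-e_2),\qquad w_0^{2}=\one/d-d^{-4}(e_1-e_2),\qquad w_0^i=\one/d\quad(i\ge3).
\end{equation}

Following \cite{HSS}, we call $L$ \emph{$\gamma$-quasar-convex}, where $0<\gamma\le1$, if it has a minimizer $w^*$ such that
\begin{equation}\label{quasar}
DL(w)[w-w^*]\ge\gamma\,(L(w)-L^*)\qquad\text{for all }w\in\cS.
\end{equation}
Convex functions satisfy this with $\gamma=1$. The minimizer may lie on any face of $\cS$ and need not be unique.

\section{Discrete CBO model above the consensus threshold}\label{sec:3}

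In this section (A1)--(A3) are in force unless stated otherwise. Since \eqref{cbo} depends only on $\beta L$, we take $M=1$ in the proofs.

We first split one iteration into its parts. Define
\begin{gather*}
u_n=\bar w_n-c_n,\qquad \psi_n=u_n-\rho\,\Pi(\eta_n\odot u_n),\\
\zeta_n^i=\frac\rho d\ip{\eta_n}{z^i_n},\qquad
\tilde z^i_n=\rho\,\Pi(\eta_n\odot z^i_n)=\rho\,\eta_n\odot z^i_n-\zeta^i_n\one.
\end{gather*}
The projection of $\hat w^i_{n+1}$ onto the affine hull of $\cS$ is $c_n+\psi_n+\tilde z^i_n$. By the optimality conditions for $\mathbb P_\cS$, there are vectors $k_n^i\ge0$ with $k^i_{n,l}w^i_{n+1,l}=0$ for all $l$ and
\begin{equation}\label{kkt}
w^i_{n+1}=c_n+\psi_n+\tilde z^i_n+k^i_n-\tau^i_n\one=(c_n+\psi_n+\tilde z^i_n-\tau_n^i\one)_+,\qquad \tau_n^i=\frac{|k^i_n|_1}d.
\end{equation}
With $k_n=\av_ik_n^i$ and $\tau_n=\av_i\tau_n^i$, this gives
\begin{equation}\label{step}
c_{n+1}=c_n+\psi_n+k_n-\tau_n\one,\qquad z^i_{n+1}=\tilde z^i_n+\Pi(k_n^i-k_n).
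\end{equation}
Since $0\le k^i_n\le Nk_n$, we also have
\begin{equation}\label{dz}
|z^i_{n+1,l}-\tilde z^i_{n,l}|\le N(k_{n,l}+\tau_n).
\end{equation}

Let $\tilde a_{n,l},\tilde s^i_n,\tilde s_n,\tilde b_n$ be the widths computed from the $\tilde z_n^i$. Let $\bbe_n$ denote conditional expectation given $\eta_0,\dots,\eta_{n-1}$. Direct calculation yields
\begin{gather}
(\tilde s^i_n)^2=\rho^2(s^i_n)^2-(\zeta^i_n)^2,\qquad |\tilde a_{n,l}-\rho a_{n,l}|\le\max_i|\zeta_n^i|\le\rho\sqrt N s_n,\label{pred}\\
\bbe_n\tilde a_{n,l}^2=\rho^2\Big(\Big(1-\frac2d\Big)a_{n,l}^2+\frac{s_n^2}d\Big),\qquad \bbe_n(\tilde s^i_n)^2=(1+\varepsilon)(s^i_n)^2.\label{mom}
\end{gather}
Finally, we set
\[
\Delta_n=\tilde s_n^2-s_{n+1}^2,\qquad \nu_n=\max_i\|z_n^i\|\le\sqrt N\,d\,s_n,\qquad \theta_n=\beta\nu_n.
\]
The quantity $\Delta_n$ is the variance removed by the inequality constraints.

\begin{lemma}\label{corr}
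At every step the following estimates hold.
\begin{enumerate}
\item[(i)] $d\Delta_n\ge2\ip{c_{n+1}}{k_n}\ge2d\,m_{n+1}\tau_n$.
\item[(ii)] $(\tilde s^i_n)^2-(s^i_{n+1})^2\le N^2\Delta_n$ and $\Delta_n\le2N(\tilde b_n+b_{n+1})\tau_n$.
\item[(iii)] $a_{n+1,l}\le\tilde a_{n,l}+N\tau_n$. If $k_{n,l}>0$, then $c_{n+1,l}\le\sqrt N a_{n+1,l}$.
\item[(iv)] If $\theta_n\le1$, then $|u_{n,l}|\le C\theta_na_{n,l}$ and $|\psi_{n,l}|\le C\theta_n(a_{n,l}+s_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{step},
\[
d(\tilde s^i_n)^2-d(s^i_{n+1})^2=-2\ip{z^i_{n+1}}{k^i_n-k_n}+|\Pi(k^i_n-k_n)|^2.
\]
We average over $i$, using $\av_iz^i_{n+1}=0$ and the fact that $z^i_{n+1,l}=-c_{n+1,l}$ when $k^i_{n,l}>0$. This gives
\[
d\Delta_n=2\ip{c_{n+1}}{k_n}+\av_i|\Pi(k^i_n-k_n)|^2,
\]
which proves (i). The two displays and \eqref{triv} give the first part of (ii). The second follows from $d\Delta_n=\sum_l(\tilde a_{n,l}^2-a_{n+1,l}^2)$ and \eqref{dz}.

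The map $x\mapsto x_+$ is $1$-Lipschitz and so does not increase a standard deviation. Hence \eqref{kkt} gives the first part of (iii). If $k_{n,l}>0$, then $z^i_{n+1,l}=-c_{n+1,l}$ for some $i$, which gives the second.

For (iv), put $x_i=\beta(L(w^i_n)-L(c_n))$, so that $|x_i|\le\theta_n$. Then $N\pi^i_n=1-x_i+\av_jx_j+O(\theta_n^2)$, and therefore
\begin{equation}\label{weights}
u_{n,l}=-\beta\av_i\big[(L(w^i_n)-L(c_n))z^i_{n,l}\big]+O(\theta_n^2a_{n,l}).
\end{equation}
Both estimates follow, since $\sum_la_{n,l}\le d\,s_n$.
\end{proof}

Next, we collect the probabilistic input. We fix
\[
R=30\sqrt N,\qquad R_1=3RN,\qquad K=\Lambda^{3/4},\qquad t_0=\lceil d\Lambda^2\rceil,
\]
and put $\varphi_p(x)=\cosh(16R_1x/s_p)$ when $s_p>0$. Let $f_n$ stand for any one of the $N+1$ sequences $\tilde s_n^2/s_n^2$ and $(\tilde s^i_n/s^i_n)^2$, with the value $1+\varepsilon$ when the denominator vanishes.

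\begin{lemma}\label{good}
There is an event $\cG$ of probability at least $1-1/d$ on which the following hold for all $0\le p<q\le2T$, $i\in[N]$ and $l\in[d]$. Here $t=q-p$, and the sums run over $p\le n<q$.
\begin{gather}
\|\tilde z_p^i\|\le\Lambda\sqrt d\,s_p,\label{G1}\\
\tfrac12\varepsilon t-\Lambda^{-1}\le\sum\log f_n\le2\varepsilon t+\Lambda^{-1},\label{G2}\\
\Big|\sum(\tilde a_{n,l}-\bbe_n\tilde a_{n,l})1_{\{s_n\le2s_p\}}\Big|\le\Lambda^{2/3}s_p\sqrt{t/d},\label{G3}\\
\Big|\sum\big(\varphi_p(\tilde z^i_{n,l})-\bbe_n\varphi_p(\tilde z^i_{n,l})\big)1_{\{s_n\le2s_p,\ |z^i_{n,l}|\le R_1s_p\}}\Big|\le\Lambda^{2/3}\sqrt{t/d}\quad\text{if }s_p>0.\label{G4}
\end{gather}
\end{lemma}

\begin{proof}
We use two standard martingale inequalities \cite[Chapter 2]{Wa}. Let $X_n$ be martingale differences and $x\ge1$. The probability that a sum of $t$ of them exceeds $x\alpha\sqrt t$ in modulus is at most $2e^{-x^2/C}$ if $\bbe_ne^{X_n^2/\alpha^2}\le2$. It is at most $2e^{-x/C}$ if $\bbe_ne^{|X_n|/\alpha}\le2$.

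Conditionally on the past, $\zeta^i_n$ is sub-Gaussian with variance proxy $\rho^2(s_n^i)^2/d$. By \eqref{pred}, the first inequality applies to \eqref{G3} with $\alpha=Cs_p/\sqrt d$. On the event in the indicator of \eqref{G4}, evenness of $\varphi_p$ gives
\[
|\varphi_p(\tilde z^i_{n,l})-\varphi_p(\rho z^i_{n,l})|\le C|\zeta^i_n|/s_p.
\]
So it applies to \eqref{G4} with $\alpha=C/\sqrt d$.

By \eqref{pred} and \eqref{mom}, the second inequality applies to $f_n-1-\varepsilon$ with $\alpha=C/d$. Except with probability $2e^{-\Lambda^2/C}$, it gives
\[
\Big|\sum(f_n-1-\varepsilon)\Big|\le\frac{\Lambda^2\sqrt t}d\le\frac{\varepsilon t}4+\frac1\Lambda.
\]
If this holds on all intervals, the case $t=1$ shows that $(f_n-1)^2\le4\Lambda^4/d^2\le\varepsilon/4$. Then \eqref{G2} follows from $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$.

Finally, the fourth moment bound for a sum of signs and Minkowski's inequality give
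\[
\bbe_p\|\tilde z_p^i\|^4\le3\rho^4\,\bbe_\xi\Big(\sum_l(z^i_{p,l})^2\ip\xi{\Pi e_l}^2\Big)^2\le48\rho^4|z_p^i|^4.
\]
Changing $\eta_{p,l}$ changes $\|\tilde z^i_p\|$ by at most $4\rho|z^i_{p,l}|$. By the bounded differences inequality, \eqref{G1} fails with probability at most $e^{-\Lambda^2/C}$.

We have used at most $CdT^2$ events, each failing with probability at most $2e^{-\Lambda^{4/3}/C}$. A union bound completes the proof.
\end{proof}

On $\cG$, estimates \eqref{dz} and \eqref{G1} imply
\begin{equation}\label{nu}
\nu_n\le\Lambda\sqrt d\,s_{n-1}+2Nd\,\tau_{n-1},\qquad 1\le n\le2T.
\end{equation}
The next lemma says that the center cannot approach the boundary quickly while the swarm is narrow.

\begin{lemma}\label{window}
On $\cG$, let $p<q\le\min\{p+t_0,2T\}$, and suppose that $m_p>0$ and $m_p\ge Rs_p$. Then for $p\le n\le q$,
\begin{gather}
s_n^2+\sum_{t=p}^{n-1}\Delta_t=(1+o(1))s_p^2,\qquad (s_n^i)^2\ge(1-o(1))(s^i_p)^2-2N^2\sum_{t=p}^{n-1}\Delta_t,\label{W1}\\
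\sum_{t=p}^{q-1}\tau_t\le\frac1{m_p}\sum_{t=p}^{q-1}\Delta_t\le s_p,\qquad \sum_{t=p}^{q-1}\theta_t=o(1),\qquad |\psi_{n,l}|\le C\theta_nc_{n,l},\label{W2}\\
m_n\ge0.9\,m_p,\qquad c_{q,l}\ge(1-o(1))c_{n,l}-\sum_{t=p}^{q-1}\tau_t.\label{W3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{G2}, the products $F_n=\prod_{t=p}^{n-1}f_t$ equal $1+o(1)$ for $p\le n\le q$. Iterating $s_{t+1}^2=f_ts_t^2-\Delta_t$ gives
\[
\frac{s_n^2}{F_n}+\sum_{t=p}^{n-1}\frac{\Delta_t}{F_{t+1}}=s_p^2.
\]
All terms are nonnegative, so the first part of \eqref{W1} follows. The second follows in the same way from Lemma \ref{corr}(ii). In particular, $s_n\le1.1s_p$.

Suppose inductively that $m_t\ge0.9m_p$ for $p\le t\le n$. At these times $s_t\le m_t/(24\sqrt N)$, so $\theta_t\le C\beta$. Lemma \ref{corr}(iv) and \eqref{triv} then give $|\psi_{t,l}|\le C\theta_tc_{t,l}$.

Let $n<q$ and put $x=2\sqrt Ns_n$. We have $\tilde s_n^i\le x\le c_{n,l}+\psi_{n,l}$ for all $i,l$, and hence
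\[
\sum_l(c_{n,l}+\psi_{n,l}+\tilde z^i_{n,l}-x)_+\le1-dx+|\tilde z^i_n|_1\le1.
\]
By \eqref{kkt}, $\tau^i_n\le x\le m_n/12$. Thus $m_{n+1}\ge m_p/2$ by \eqref{step}. Lemma \ref{corr}(i) now yields
\[
\sum_{t=p}^n\tau_t\le\frac1{m_p}\sum_{t=p}^n\Delta_t\le\frac{2s_p^2}{m_p}\le\min\Big\{s_p,\frac{m_p}{100}\Big\}.
\]
From this, \eqref{nu} and $s_t\le1/d$, we obtain
\[
\sum_{t=p}^n\theta_t\le C\beta\big(1+\Lambda t_0/\sqrt d\,\big)\le C\Lambda^3d^{-1/4}=o(1).
\]
Iterating $c_{t+1,l}\ge(1-C\theta_t)c_{t,l}-\tau_t$ gives $m_{n+1}\ge0.9m_p$, which closes the induction. The same iteration gives the second part of \eqref{W3}.
\end{proof}

Now we show that the swarm adjusts its width to its distance from the boundary.

\begin{theorem}[Persistence of a narrow swarm]\label{layer}
Suppose {\rm(A1)--(A3)} hold. On $\cG$, for all $n\le T$,
\[
m_n>0,\qquad Rs_n\le m_n,\qquad b_n\le Km_n.
\]
\end{theorem}

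\begin{proof}
\emph{Step 1: the typical width.} By (A3), $m_0\ge2Rs_0>0$. We show that $m_p>0$ and $m_p\ge2Rs_p$ imply $m_q\ge2Rs_q$ for $q=p+t_0$. By Lemma \ref{window}, this proves the first two assertions at all intermediate times as well. We may assume $s_p>0$. Put $x=s_p^{-2}\sum_{n=p}^{q-1}\Delta_n$.

Suppose first that $x\ge1/(8N^2)$. Lemma \ref{window} gives
\[
s_q\le(1-x/2+o(1))s_p,\qquad m_q\ge(1-o(1))m_p-\frac{xs_p^2}{m_p}\ge(1-x/4-o(1))m_p.
\]
Hence $m_q\ge2Rs_q$.

Suppose now that $x<1/(8N^2)$. Choose $i$ with $s_p^i\ge s_p$. By \eqref{W1}, $(s_n^i)^2\ge s_p^2/2$ on $[p,q]$. We claim that each coordinate of $c_n$ exceeds $3Rs_p$ at some time in $[p,q]$.

If coordinate $l$ does not, then $|z^i_{n,l}|\le R_1s_p$ and $\sum_{j\ne l}(z^i_{n,j})^2\ge ds_p^2/4$ throughout the interval. Independence of the signs gives
\begin{align*}
\bbe_n\varphi_p(\tilde z^i_{n,l})
&=\varphi_p\big(\rho(1-1/d)z^i_{n,l}\big)\prod_{j\ne l}\varphi_p(\rho z^i_{n,j}/d)\\
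&\ge\varphi_p(z^i_{n,l})\Big(1-\frac{16R_1^2}d\Big)\Big(1+\frac{32R_1^2}d\Big)\ge\varphi_p(z^i_{n,l})+\frac1d.
\end{align*}
Here we used $|(\log\cosh)'|\le1$ and $\cosh y\ge1+y^2/2$. On the range of $z^i_{n,l}$ and $\tilde z^i_{n,l}$, the function $\varphi_p$ is bounded by $C$ and has Lipschitz constant $C/s_p$. We sum over $n$ and use \eqref{G4} and \eqref{dz}:
\[
\Lambda^2-2\Lambda^{5/3}\le C+\frac C{s_p}\sum_{n=p}^{q-1}(k_{n,l}+\tau_n).
\]
On the other hand, \eqref{step} and \eqref{W2} give
\[
\sum_{n=p}^{q-1}(k_{n,l}+\tau_n)\le c_{q,l}+\sum_{n=p}^{q-1}(2\tau_n+|\psi_{n,l}|)\le Cs_p.
\]
This is a contradiction for large $d$, and the claim follows. Now \eqref{W2} and \eqref{W3} give $m_q\ge(3R-1-o(1))s_p\ge2Rs_q$.

\smallskip
\emph{Step 2: the largest width.} By Step 1, Lemma \ref{window} applies at every starting time $p\le T$. Suppose that $n\le T$ is the first time at which $a_{n,l}>Km_n$ for some $l$. Write $m=m_n$ and $p_0=\max\{0,n-t_0\}$. For $t\in[p_0,n]$ we have $m_t\le2m$ and $s_t\le m$.

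Let $p\ge p_0$ be the smallest time such that $a_{t,l}\ge Km/2$ for all $t\in[p,n]$. Note that $p\ne0$, since otherwise $Km/2\le b_0\le m_0\le2m$. We have
\begin{equation}\label{rate}
\rho^2(1-2/d)=1-(1+o(1))/d.
\end{equation}
So for $t\in[p,n]$, identity \eqref{mom} gives $\bbe_t\tilde a_{t,l}^2\le(1-\frac1{2d})a_{t,l}^2$, and thus $\bbe_t\tilde a_{t,l}\le a_{t,l}-Km/(8d)$. Put $y=(n-p)/d$. Lemma \ref{corr}(iii), \eqref{G3} and \eqref{W2} imply
\[
a_{n,l}\le a_{p,l}-\frac{Kmy}8+\Lambda^{2/3}m\sqrt y+Nm\le a_{p,l}-\frac{Kmy}{16}+o(Km).
\]
The last step uses $\Lambda^{2/3}\sqrt y-Ky/16\le4\Lambda^{4/3}/K=o(K)$.

If $p=n-t_0$, then $y\ge\Lambda^2$ and $a_{p,l}\le Km_p\le2Km$, so the right side is negative. Otherwise $p>p_0$ and $a_{p-1,l}<Km/2$. Then \eqref{pred}, \eqref{W2} and Lemma \ref{corr}(iii) give $a_{p,l}\le(\frac12+o(1))Km$. Both cases contradict $a_{n,l}>Km$.
\end{proof}

Theorem \ref{layer} still allows $m_n$ and $s_n$ to tend to zero together. We exclude this by conservation of mass: each scale through which $m_n$ descends leaves some coordinates of the center behind, and there are only $d$ coordinates.

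\begin{theorem}[Absence of collapse]\label{nocollapse}
Suppose {\rm(A1)--(A3)} hold. On $\cG$, for all $n\le T$,
\[
m_n\ge d^{-5-o(1)},\qquad s_n^2\ge d^{-11-o(1)}.
\]
\end{theorem}

\begin{proof}
Set
\[
\omega=d^{-5},\qquad T_0=\lceil d^{9/2}\rceil,\qquad K_1=\sqrt NK+1,\qquad \omega_1=\tfrac18\omega e^{-2K_1}=d^{-5-o(1)}.
\]
Call a maximal interval of times in $[0,T]$ on which $m_n<\omega$ an \emph{excursion}. Since $m_0\ge\omega$, the first time $p$ of an excursion satisfies $m_p\ge0.9\omega$ by \eqref{W3}. Let $q\le p+T_0$ belong to the same excursion. Lemma \ref{corr}(iv) and Theorem \ref{layer} give
\[
E:=\sum_{n=p}^{q-1}|\psi_n|_\infty\le C\,T_0\,(\beta d\omega)\,K\omega\le d^{-1/5}\omega.
\]

\emph{Step 1: a mass inequality.} Let $t\in[p,q]$ and $x\ge E$ be such that $m_n\le x$ for $t<n\le q$. Put $\Theta_t=\sum_{n=t}^{q-1}\tau_n$, and let $Z$ be the set of $l$ such that $k_{n,l}>0$ for some $n\in[t,q)$.

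For $l\in Z$, apply Lemma \ref{corr}(iii) and Theorem \ref{layer} at the last such $n$. This gives $c_{q,l}\le\sqrt NKx+E\le K_1x$. For $l\notin Z$, \eqref{step} gives $c_{q,l}\le c_{t,l}-\Theta_t+E$. The coordinates of both $c_t$ and $c_q$ sum to one, so
\begin{equation}\label{mass}
\sum_{l:\,c_{q,l}\le K_1x}c_{q,l}\ \ge\ \sum_{l\in Z}c_{q,l}\ \ge\ |Z|\,m_t+(d-|Z|)(\Theta_t-E).
\end{equation}
Take $t=p$ and $x=\omega$. Since $dK_1\omega<1$, we have $|Z|<d$, and hence
\begin{equation}\label{Theta}
\Theta_p\le2dK_1\omega.
\end{equation}

\emph{Step 2: $m_q\ge\omega_1$.} Put $x_1=2(m_q+2E)$ and $x_2=\omega/2$, and suppose $x_1<x_2$. For $x\in[x_1,x_2]$, let $t$ be the last time in $[p,q]$ with $m_t\ge x$. From $m_q\ge m_t-\Theta_t-E$ we get $\Theta_t-E\ge x/2$. So the right side of \eqref{mass} is at least $xd/2$. We divide by $x^2$ and integrate:
\[
\frac d2\log\frac{x_2}{x_1}\le\sum_lc_{q,l}\int_{c_{q,l}/K_1}^\infty\frac{\mathrm dx}{x^2}=dK_1.
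\]
Thus $x_1\ge x_2e^{-2K_1}$, and this is also true when $x_1\ge x_2$. Since $E=o(\omega_1)$, it follows that $m_q\ge\omega_1$.

\smallskip
\emph{Step 3: the width.} If $m_t\ge\omega_1$ for all $t\le n$, then
\begin{equation}\label{slow}
s_n^2\ge\frac{\omega_1^2}{2Nd}.
\end{equation}
Indeed, let $t\le n$ be the last time with $k_{t-1}\ne0$, or $t=0$ if there is none. By Lemma \ref{corr}(iii) or (A3), $s_t^2\ge\omega_1^2/(Nd)$. No variance is removed between $t$ and $n$, so \eqref{G2} gives \eqref{slow}.

\smallskip
\emph{Step 4: excursions are short.} Suppose that some excursion contains its initial segment $[p,p+T_0]$, and take the first such excursion. By Steps 2 and 3, \eqref{slow} holds up to time $q=p+T_0$. Lemma \ref{corr}(ii), \eqref{pred} and Theorem \ref{layer} give $\Delta_n\le CK\omega\tau_n$ on $[p,q)$. Hence, by \eqref{Theta},
\[
\sum_{n=p}^{q-1}\log\frac{\tilde s_n^2}{s_{n+1}^2}\le\sum_{n=p}^{q-1}\frac{\Delta_n}{s_{n+1}^2}\le CK^2d^2\frac{\omega^2}{\omega_1^2}=d^{2+o(1)}.
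\]
Together with \eqref{G2}, this yields
\[
\log\frac{s_q^2}{s_p^2}\ge\frac{\varepsilon T_0}2-1-d^{2+o(1)}\ge d^{5/2}.
\]
This is impossible, since $s_p\ge d^{-6}$ and $s_q\le1$. Therefore Step 2 covers every time in every excursion, and Step 3 completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[Error estimate]\label{main}
Let $N\ge2$ and $d\ge d_0(N)$. Suppose {\rm(A1)--(A3)} hold, and let $T=d^{13}$. For each $w\in\cS$, with probability at least $1-2/d$,
\begin{equation}\label{gap}
\frac{\sum_{n<T}s_n^2\,DL(c_n)[c_n-w]}{\sum_{n<T}s_n^2}\le\frac{3M\log^5d}{d^{1/4}}.
\end{equation}
In particular, if $L$ is $\gamma$-quasar-convex, then with probability at least $1-2/d$,
\begin{equation}\label{opt}
\min_{n<T}L(c_n)-L^*\le\frac{\sum_{n<T}s_n^2\,(L(c_n)-L^*)}{\sum_{n<T}s_n^2}\le\frac{3M\log^5d}{\gamma\,d^{1/4}}.
\end{equation}
\end{theorem}

\begin{proof}
Estimate \eqref{opt} follows from \eqref{quasar} and \eqref{gap} with $w=w^*$, so we prove \eqref{gap}. Let $g(c)\in\one^\perp$ be the gradient of $L$ along $\cS$, that is, $g_l(c)=DL(c)[\Pi e_l]$. For $v\perp\one$, put
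\[
\cT_c(v)=DL(c)[v]+\tfrac12D^2L(c)[v,v].
\]
By (A1), $|g(c)|_\infty\le2$ and $|g(c)-g(c')|_\infty\le2|c-c'|_1$. For $|v|_1,|v'|_1\le C$, we also have
\begin{equation}\label{taylor}
\begin{gathered}
|\cT_c(v)|\le C|v|_1,\qquad |\cT_c(v)-\cT_c(v')|\le C|v-v'|_1,\\
|\cT_c(v)-\cT_{c'}(v)|\le C|c-c'|_1|v|_1.
\end{gathered}
\end{equation}
Write $y_n=c_n-w$ and $g_n=g(c_n)$. Note that $y_n\perp\one$ and $|y_n|_1\le2$.

\smallskip
\emph{Step 1: the test function.} For deviations $z=(z^i)$ with coordinate widths $a_l$, define
\[
B(c,z)=\av_i\big[\cT_c(z^i)\ip{c-w}{z^i}\big],\qquad Q(c,z)=\sum_lg_l(c)(c_l-w_l)a_l^2,\qquad H=B+\chi Q,
\]
where $\chi=\rho^2/(1-\rho^2(1-2/d))$. By \eqref{rate}, $\chi':=\chi\rho^2/d=1+o(1)$.

The conditional law of $\tilde z_n$ is symmetric, so the cubic part of $B(c_n,\tilde z_n)$ has conditional mean zero. Its quadratic part has conditional mean $\rho^2Q(c_n,z_n)$, because $g_n,y_n\perp\one$. By \eqref{mom} and the choice of $\chi$,
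\begin{equation}\label{poisson}
\bbe_nH(c_n,\tilde z_n)-H(c_n,z_n)=-B(c_n,z_n)+\chi's_n^2\ip{g_n}{y_n}.
\end{equation}
This identity lets us replace the covariance of the swarm, whose rank is less than $N$, by a multiple of the identity. We set
\[
\Phi_n=|y_n|^2-2\beta H(c_n,z_n)+2ds_n^2.
\]

\emph{Step 2: one-step estimates.} We work on $\cG$, with $n<T$. Theorem \ref{layer}, Lemma \ref{window} and \eqref{pred} give
\begin{equation}\label{facts}
\tau_n\le s_n\le m_n\le\frac1d,\qquad b_n+\tilde b_n\le CKm_n,\qquad m_n\le2m_{n+1},\qquad s_{n+1}\le2s_n.
\end{equation}
In particular $|z^i_n|_1+|\tilde z_n^i|_1\le Cds_n\le C$. Also $|\Phi_n|\le C$ for all $n\le T$.

By \eqref{step}, $y_n+\psi_n=y_{n+1}-\Pi k_n$. Lemma \ref{corr}(i) therefore gives
\begin{equation}\label{E1}
|y_{n+1}|^2\le|y_n+\psi_n|^2+d\Delta_n-2\ip w{k_n}.
\end{equation}
Lemma \ref{corr}(iv) gives $|\psi_n|^2\le C\theta_n^2ds_n^2\le C\theta_n^2m_n$. By \eqref{weights} and Taylor's formula,
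\begin{equation}\label{E2}
|y_n+\psi_n|^2\le|y_n|^2-2\beta B(c_n,z_n)-2\rho\ip{y_n}{\eta_n\odot u_n}+C\beta Km_n(\nu_n^3+\beta\nu_n^2).
\end{equation}

Next we change the two arguments of $H$ one at a time. We have $|c_{n+1}-c_n|_1\le Cd(\theta_ns_n+\tau_n)$. So \eqref{taylor}, \eqref{facts} and Lemma \ref{corr}(i) give
\begin{equation}\label{E3}
|H(c_{n+1},\tilde z_n)-H(c_n,\tilde z_n)|\le Cd\,\tilde b_n^2\,|c_{n+1}-c_n|_1\le CK^2(\beta\nu_ns_n+d\Delta_n).
\end{equation}
Using also \eqref{dz} and $|y_{n+1,l}|\le c_{n+1,l}+w_l$, we find
\begin{equation}\label{E4}
\begin{aligned}
|H(c_{n+1},z_{n+1})-H(c_{n+1},\tilde z_n)|&\le CKd\,m_{n+1}\Big(\tau_n+\sum_l|y_{n+1,l}|k_{n,l}\Big)\\
&\le CK\big(d\Delta_n+\ip w{k_n}\big).
\end{aligned}
\end{equation}
Since $\beta K=o(1)$, the contribution of $\ip w{k_n}$ from \eqref{E4} to $\Phi_{n+1}-\Phi_n$ is absorbed by the last term of \eqref{E1}.

We combine \eqref{poisson} and \eqref{E1}--\eqref{E4} with $s_{n+1}^2=\tilde s_n^2-\Delta_n$ and $\bbe_n\tilde s_n^2=(1+\varepsilon)s_n^2$. The result is
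\begin{equation}\label{drift}
\Phi_{n+1}-\Phi_n\le-2\beta\chi's_n^2\ip{g_n}{y_n}+2\varepsilon ds_n^2-\tfrac12d\Delta_n+X_n+r_n,
\end{equation}
where
\begin{align*}
X_n&=-2\rho\ip{y_n}{\eta_n\odot u_n}-2\beta\big(H(c_n,\tilde z_n)-\bbe_nH(c_n,\tilde z_n)\big)+2d\big(\tilde s_n^2-\bbe_n\tilde s_n^2\big),\\
r_n&=C\beta K^2\big(m_n\nu_n^3+\beta m_n\nu_n^2+\beta\nu_ns_n\big).
\end{align*}

\emph{Step 3: the remainder.} Clearly $r_0\le C$. For $n\ge1$, we use \eqref{nu}, \eqref{facts} and $2m_n\tau_{n-1}\le\Delta_{n-1}$ to get
\begin{align*}
m_n\nu_n^3&\le C\big(\Lambda^3d^{-1/2}s_{n-1}^2+d\Delta_{n-1}\big),\\
m_n\nu_n^2&\le C\big(\Lambda^2s_{n-1}^2+d\Delta_{n-1}\big),\\
\nu_ns_n&\le C\big(\Lambda\sqrt d\,s_{n-1}^2+d\Delta_{n-1}\big).
\end{align*}
Recall that $\beta=d^{-3/4}$, $K^2=\Lambda^{3/2}$ and $\varepsilon d=\Lambda^5/d$. It follows that
\begin{equation}\label{rem}
r_n\le o(1)\big(\varepsilon ds_{n-1}^2+d\Delta_{n-1}\big),\qquad 1\le n<T.
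\end{equation}

\emph{Step 4: the martingale.} In this step we do not restrict to $\cG$. Let $I_n$ be the indicator of $\{s_n\le m_n,\ b_n\le Km_n\}$. It is determined before $\eta_n$ is drawn, so the $I_nX_n$ are martingale differences. When $I_n=1$, Lemma \ref{corr}(iv), \eqref{pred} and \eqref{taylor} give
\begin{gather*}
|\ip{y_n}{\eta_n\odot u_n}|\le C\theta_nb_n\le C\beta Ks_n,\qquad
|H(c_n,\tilde z_n)-\chi\rho^2Q(c_n,z_n)|\le CKs_n,\\
d^2\,\bbe_n(\tilde s_n^2-\bbe_n\tilde s_n^2)^2\le Cs_n^4\le Cs_n^2/d^2.
\end{gather*}
Hence $\bbe_n(I_nX_n)^2\le C\beta^2K^2s_n^2\le d^{-1/2}\varepsilon ds_n^2$.

The inequality of Dubins and Savage \cite{DS} states that, for square integrable martingale differences $Y_n$ and $\alpha,\alpha'>0$,
\[
\Pr\Big(\exists t:\ \sum_{n<t}Y_n\ge\alpha\sum_{n<t}\bbe_nY_n^2+\alpha'\Big)\le\frac1{1+\alpha\alpha'}.
\]
Put $\Gamma=\varepsilon d\sum_{n<T}s_n^2$ and take $\alpha=\alpha'=\sqrt d$. With probability at least $1-1/d$,
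\begin{equation}\label{mart}
\sum_{n<T}I_nX_n\le\Gamma+\sqrt d.
\end{equation}

\emph{Step 5: conclusion.} Suppose that $\cG$ and \eqref{mart} both hold. Then $I_n=1$ for all $n<T$, and Theorem \ref{nocollapse} gives $\Gamma\ge d^{1-o(1)}$. We sum \eqref{drift} and use \eqref{rem}:
\[
2\beta\chi'\sum_{n<T}s_n^2\ip{g_n}{y_n}\le(3+o(1))\Gamma+\sqrt d+C\le4\Gamma.
\]
Since $\varepsilon d/\beta=\Lambda^5d^{-1/4}$ and $\chi'=1+o(1)$, this proves \eqref{gap}.
\end{proof}

The error bound improves as $d$ grows. We can therefore reach any accuracy in a fixed dimension by splitting the variables.

\begin{corollary}[Polynomial complexity]\label{poly}
Let $F$ be $\gamma$-quasar-convex on the simplex in $\bbr^{d_*}$, where $d_*\ge2$ is arbitrary, and let it satisfy {\rm(A1)} there with constant $M$. Let $N\ge2$ and $\delta>0$. There is a multiple $d$ of $d_*$, with
\[
d_0(N)\le d\le d_*+C\big(1+M/(\gamma\delta)\big)^5,
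\]
for which the following holds. Let $A:\bbr^d\to\bbr^{d_*}$ sum the coordinates in $d_*$ blocks of equal size. Run \eqref{cbo} for $L=F\circ A$ with {\rm(A2)} and \eqref{init}. Then, with probability at least $1-2/d$,
\[
\min_{n<d^{13}}F(Ac_n)\le\min F+\delta.
\]
The run and the selection of the best center use at most $(N+1)d^{13}$ evaluations of $F$.
\end{corollary}

\begin{proof}
The map $A$ takes $\cS$ onto the simplex in $\bbr^{d_*}$. The function $L$ satisfies (A1) with the same $M$ and with the vector $A^\top\xi$, whose coordinates are copies of those of $\xi$. It satisfies \eqref{quasar} with the same $\gamma$, by the chain rule. Apply Theorem \ref{main} with the smallest multiple $d\ge d_0(N)$ of $d_*$ such that $3M\Lambda^5d^{-1/4}\le\gamma\delta$.
\end{proof}

Finally, we show that the sign of $\varepsilon$ in (A2) matters.

\begin{proposition}\label{freeze}
Keep the sign noise and $\lambda h=1$, but suppose that $\rho^2\le(1-\varepsilon)d/(d-1)$. For any objective and any $\beta>0$, the solution with initial data \eqref{init} satisfies
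\[
\bbe\sup_n|c_n-c_0|_1\le C/d.
\]
\end{proposition}

\begin{proof}
Lemma \ref{corr}(i) does not depend on $\rho$, $\beta$ or $L$. So $\bbe_ns_{n+1}^2\le\rho^2(1-1/d)s_n^2\le(1-\varepsilon)s_n^2$. Since $\mathbb P_\cS$ is nonexpansive,
\[
|w^i_{n+1}-w^i_n|_1\le\sqrt d\,(1+\rho)|w^i_n-\bar w_n|\le Cds_n.
\]
The expected total displacement is thus at most $Cds_0/\varepsilon\le C/d$, because $s_0\le d^{-4}$.
\end{proof}

\begin{remark}\label{r1}
We compare Theorem \ref{main} with the error estimate of \cite{BHK}.
\begin{itemize}
\item It holds with high probability after an explicit number of steps. It needs only two particles, and it assumes no relation between the initial data and the minimizer.
\item It concerns the simplex, sign noise and the parameters (A2), which violate \eqref{old}. Its conclusion is about the centers along the run, not about a limiting consensus state. We make no claim for Gaussian noise.
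\item It assumes three derivatives, and \eqref{opt} also assumes quasar-convexity. Some structural assumption is to be expected, since Corollary \ref{poly} for all quadratic functions would determine the clique number of a graph \cite{MS}.
\item The exponent $13$ is not optimized, and the proof gives a very large $d_0(N)$. So the theorem is not a practical tuning rule. Two-point methods designed for convex problems have far better bounds \cite{DJWW}.
\end{itemize}
\end{remark}

\begin{remark}[Sampled objectives]\label{r2}
Theorem \ref{main} remains true if the weights at step $n$ are computed from a random function $L_n$. Here the $L_n$ are i.i.d.\ with mean $L$, are independent of the signs, and satisfy (A1) with a common seminorm and a common $M$. To see this, include $L_0,\dots,L_{n-1}$ in the conditioning of $\bbe_n$. Theorems \ref{layer} and \ref{nocollapse} use the objective only through Lemma \ref{corr}(iv), which is unchanged. Keep $\Phi_n$ as defined from $L$. In \eqref{E2}, $B$ is replaced by its version for $L_n$. The difference has conditional mean zero and is at most $CKs_n$ in modulus when $I_n=1$. Its contribution can be included in $X_n$ without changing Step 4.
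\end{remark}

\section{Financial application}\label{sec:4}

In this section, we verify the assumptions of Theorem \ref{main} for the two portfolio criteria discussed in \cite{BHK}. In both cases $M$ and $\gamma$ are independent of the number of assets.

\subsection{The Markowitz problem}
Consider $d$ risky assets with mean excess returns $\mu\in\bbr^d$ and covariance matrix $\Sigma$. In mean-variance theory \cite{Ma}, the long-only tangency portfolio maximizes over $\cS$ the Sharpe ratio
\[
\mathrm{Sh}(w)=\frac{\ip\mu w}{\mathrm{vol}(w)},\qquad \mathrm{vol}(w)=\sqrt{w^\top\Sigma w}.
\]
In general this function is neither concave nor separable. We assume that, in suitable units,
\begin{equation}\label{market}
0\le\mu_l\le1,\quad \Sigma_{ll}\le1\quad(l\in[d]),\qquad \mathrm{vol}(w)\ge v_0>0\quad(w\in\cS).
\end{equation}
The last condition says that long-only diversification cannot remove all risk. We do not assume that $\Sigma$ is invertible or that its norm is bounded independently of $d$.

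\begin{corollary}\label{sharpe}
There is an absolute constant $C_0$ with the following property. Suppose \eqref{market} holds, $N\ge2$ and $d\ge d_0(N)$. Run \eqref{cbo} for $L=-\mathrm{Sh}$ with {\rm(A2)}, {\rm(A3)} and $M=C_0v_0^{-4}$. Then, with probability at least $1-2/d$,
\[
\max_{n<d^{13}}\mathrm{Sh}(c_n)\ge\max_{\cS}\mathrm{Sh}-\frac{3C_0\log^5d}{v_0^5\,d^{1/4}}.
\]
\end{corollary}

\begin{proof}
Let $2\xi$ be Gaussian with mean $\mu$ and covariance $\Sigma$. Then $\bbe\xi_l^4\le10/16$ and
\[
4\|v\|^2\ge\ip\mu v^2+v^\top\Sigma v.
\]
The Sharpe ratio is the composition of $w\mapsto(\ip\mu w,\Sigma^{1/2}w)$ with $(t,x)\mapsto t/|x|$. On $\{|t|\le1,\ |x|\ge v_0\}$, the first three derivatives of the second map are bounded by an absolute constant times $v_0^{-4}$. This proves (A1).

Let $w^*$ be a maximizer. By the Cauchy--Schwarz inequality, $\mathrm{Sh}(w)\ge0$ and $\mathrm{vol}(w)\le1$,
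\begin{align*}
DL(w)[w-w^*]&=\frac{\ip\mu{w^*}}{\mathrm{vol}(w)}-\mathrm{Sh}(w)\frac{w^\top\Sigma w^*}{\mathrm{vol}(w)^2}\\
&\ge\frac{\mathrm{vol}(w^*)}{\mathrm{vol}(w)}\big(\mathrm{Sh}(w^*)-\mathrm{Sh}(w)\big)\ge v_0\,(L(w)-L^*).
\end{align*}
So Theorem \ref{main} applies with $\gamma=v_0$.
\end{proof}

For a market satisfying \eqref{market} with any number $d_*$ of assets, the splitting in Corollary \ref{poly} amounts to listing each asset several times. Two particles then reach a Sharpe ratio within $\delta$ of the optimum, with probability at least $1-2/d$, in a number of steps polynomial in $d_*$, $1/v_0$ and $1/\delta$.

\subsection{Expected utility from observed returns}
Let $G\in[\frac12,2]^d$ be the random vector of gross returns over one period. Let $U\in\mathcal C^3([\frac12,2])$ be a concave nonconstant utility function, such as the logarithm, and put
\[
L(w)=-\bbe\,U(\ip Gw).
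\]
Then $L$ is convex. By H\"older's inequality, (A1) holds with $\xi=G/2$ and $M=8\max_{1\le j\le3}\sup|U^{(j)}|$. Hence \eqref{opt} holds with $\gamma=1$ under (A2) and (A3). In particular, the law of $G$ may be the empirical distribution of any finite record of returns in $[\frac12,2]^d$. Neither the number of iterations nor the error bound depends on the length of that record or on the correlations between the assets.

\end{document}
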